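\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}

\newcommand{\Zs}{{\mathbb Z^*}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cN}{\mathcal N}
\newcommand{\cR}{\mathcal R}
\newcommand{\cQ}{\mathcal Q}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title{Exact Polynomial Turnpike Rates for a Class of Infinite-Dimensional Oscillating Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a linear-quadratic tracking problem for infinitely many undamped oscillators, all actuated by one scalar control. For a free terminal state, and under a summability condition weaker than a uniform frequency gap, we give a necessary and sufficient condition for a pointwise turnpike estimate of prescribed polynomial order in a prescribed weighted modal norm. Under a uniform gap, we also treat a fixed terminal state, and we prove an energy-norm estimate for regular initial states that is sharp up to a dilation of time. For a rotating body-beam system, the estimate of Zuyev and Tr\'elat was known for exponents $\beta<1/2$. It holds exactly for $\beta\leq3/2$ when the initial state is measured in the energy space, and exactly for $\beta\leq5/2$ when it is measured in the space of exact controllability.
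\end{abstract}

\section{Introduction}
A conservative system with infinitely many modes cannot be exponentially stabilized by a bounded feedback acting through one distributed actuator. One expects instead a slower decay, obtained at the price of a loss of regularity (see~\cite{BT} for the corresponding semigroup theory). Our aim is to determine which polynomial rates occur in the long-horizon optimal control of a class of such systems.

The turnpike property, which comes from mathematical economics~\cite{DSS}, says that optimal trajectories spend most of a long time interval near an optimal steady state. Exponential estimates in Hilbert spaces were proved in~\cite{PZ,TZZ} under assumptions of stabilizability and detectability type; see also the surveys~\cite{GZ,TZ}. For weakly controllable and observable hyperbolic systems, Han and Zuazua~\cite{HZ} obtained an averaged turnpike property and polynomial decay on an infinite horizon.

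The closest work is that of Zuyev and Tr\'elat~\cite{ZT1,ZT2}, who consider oscillators with uniformly separated frequencies $\omega_k$ and nonzero, square-summable input coefficients $b_k$. They bound the deviation of the state and costate from the steady optimum by a multiple of $(t+1)^{-\beta}+(T-t+1)^{-\beta}$, in the norm with weights $|b_k|^{\beta+1}$, provided that the summability condition~\eqref{S} below holds with $\rho=\beta+1$. The first version~\cite{ZT1} measures the initial deviation in the space $V_{0,1}$ of exact controllability. It leaves open the decay in the energy space $H$, the optimal exponent and topology, and the case of a fixed terminal state. The revised version~\cite{ZT2} allows initial states in $H$ and adds a pointwise control estimate for initial states in $V_{0,1}$. It also shows that, for data in $H$, the exponent in the norm with weights $|b_k|^q$ is at most $q$.

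In this paper, we replace these sufficient conditions by a characterization. For a free terminal state, Theorem~\ref{thm_free} decides whether a given exponent is attained by the state or the costate in an arbitrary weighted modal norm, or pointwise by the control. The initial state may be measured in any of the spaces $V_{0,s}$, $0\leq s\leq1$, between $H$ and $V_{0,1}$. The frequency gap is replaced by the weaker condition~\eqref{S} with $\rho=0$.

The criterion reflects two obstructions. First, the $k$th oscillator is damped at a rate comparable to $|b_k|$. Second, the control that damps it forces all the other oscillators for just as long. This spillover is measured by a Cauchy matrix, and it imposes a ceiling on the exponent that no weakening of the weights can lift.

Under the hypotheses of~\cite{ZT1,ZT2}, the criterion raises the exponent for the state, in the same norm, from $\rho-1$ to $\rho$ for data in $H$, and to $\rho+1$ for data in $V_{0,1}$. Assuming the frequency gap, we prove two further results. Theorem~\ref{thm_fixed} characterizes the state and costate rates when both endpoints are prescribed in $V_{0,1}$ and the horizon is large enough. Theorem~\ref{thm_regular} gives an energy-norm bound for regular initial states and a free terminal state, with a matching lower bound for a system starting from rest.

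We follow the spectral strategy of~\cite{ZT1,ZT2}. The characteristic equation, the eigenvalue asymptotics under a gap, the use of quadratically close families, and the reduction to a shooting estimate (cf.~\cite{TZZ}) come from those papers. Riesz bases for Hamiltonian operators were studied earlier in~\cite{KZ,Wyss}. We prove what is needed here, since we require it without a gap and on a scale of spaces.

Section~\ref{sec_modal} formulates the problems and the results. The free-endpoint criterion is proved in Section~\ref{sec_free}, and the other two theorems in Section~\ref{sec_gap}. Section~\ref{sec_beam} computes the exact exponents for a rotating beam.

\section{Oscillating system and optimization problems}\label{sec_modal}
We study the control system
\begin{equation}\label{sys}
\dot\xi_k=\omega_k\eta_k,\qquad \dot\eta_k=-\omega_k\xi_k+b_ku,\qquad k\in\mathbb N=\{1,2,\dots\},
\end{equation}
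with real parameters that always satisfy
\begin{equation}\label{A1}
0<\omega_1<\omega_2<\cdots,\qquad b=(b_k)\in\ell^2,\qquad b_k\neq0\ \text{ for all }k.\tag{$A1$}
\end{equation}
Depending on the statement, we also use the gap condition
\begin{equation}\label{A2}
\omega_{k+1}-\omega_k\geq\omega_*>0\quad\text{for all }k,\tag{$A2$}
\end{equation}
or, for a given $\rho\geq0$, the summability condition
\begin{equation}\label{S}
\sum_{k\geq1}\frac1{|b_k|^{2\rho}}\sum_{j\neq k}\frac{|b_j|^{2(1+\rho)}}{(\omega_j-\omega_k)^2}<\infty.\tag{$S_\rho$}
\end{equation}

\begin{remark}
Assumptions~\eqref{A1} and~\eqref{A2} imply $(S_0)$. The example $\omega_k=k^{3/4}$, $b_k=1/k$ satisfies \eqref{A1} and $(S_0)$ but not~\eqref{A2}. The terms with $j=1$ show that $(S_0)$ implies $\sum_k\omega_k^{-2}<\infty$.
\end{remark}

With $x=(\xi,\eta)\in H=\ell^2\times\ell^2$, system~\eqref{sys} reads $\dot x=Ax+Bu$, where
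\[
A=\begin{pmatrix}0&\Omega\\-\Omega&0\end{pmatrix},\qquad B=\begin{pmatrix}0\\b\end{pmatrix},\qquad\Omega=\operatorname{diag}(\omega_1,\omega_2,\dots).
\]
A \emph{weight} is any sequence $w=(w_k)$ of positive numbers, and we put $\|x\|_w^2=\sum_kw_k^2(\xi_k^2+\eta_k^2)$. As in~\cite{ZT1}, $V_{p,q}$ is the Hilbert space given by $w_k=\omega_k^p|b_k|^{-q}$. Thus $H=V_{0,0}$ and $D(A)=V_{1,0}$.

We extend the parameters to $\Zs=\mathbb Z\setminus\{0\}$ by $\omega_{-k}=-\omega_k$, $b_{-k}=b_k$, $w_{-k}=w_k$, and define the Cauchy matrix
\[
h_{jk}=\frac1{\omega_j-\omega_k}\quad(j\neq k),\qquad h_{kk}=0,\qquad j,k\in\Zs.
\]
Two classical inequalities are available under~\eqref{A2}. By~\cite{MV}, the matrix $(h_{jk})$ is bounded on $\ell^2(\Zs)$, with norm at most $\pi/\min\{\omega_*,2\omega_1\}$. By the Ingham--Haraux theorem~\cite[Theorem~4.6]{KL}, for every $T>T_0:=2\pi/\omega_*$,
\begin{equation}\label{ingham}
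\int_0^T\Bigl|\sum_{k\in\Zs}c_ke^{i\omega_kt}\Bigr|^2dt\asymp\sum_{k\in\Zs}|c_k|^2,
\end{equation}
with constants that depend on $T$ but not on $(c_k)$. By duality, the map $L_Tu=\int_0^Te^{(T-t)A}Bu(t)\,dt$ is then bounded and surjective from $L^2(0,T)$ to $V_{0,1}$.

Given targets $\bar x\in H$ and $\bar u\in\mathbb R$, we consider three problems.

\begin{problem}\label{pb_static}\emph{(Static problem)}
Minimize $\|x-\bar x\|_H^2+|u-\bar u|^2$ subject to $Ax+Bu=0$.
\end{problem}

\begin{problem}\label{pb_free}\emph{(Free terminal state)}
For $T>0$ and $x^0\in H$, minimize
\[
\int_0^T\bigl(\|x(t)-\bar x\|_H^2+|u(t)-\bar u|^2\bigr)dt
\]
over $u\in L^2(0,T)$, where $x$ is the mild solution of~\eqref{sys} with $x(0)=x^0$.
\end{problem}

\begin{problem}\label{pb_fixed}\emph{(Fixed terminal state)}
Under~\eqref{A2}, for $T>T_0$ and $x^0,x^1\in V_{0,1}$, minimize the same integral subject to $x(0)=x^0$ and $x(T)=x^1$.
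\end{problem}

Each problem has a unique solution, and by convexity the first-order conditions are necessary and sufficient. The static solution $(\hat x,\hat u)$ is the orthogonal projection of $(\bar x,\bar u)$ onto the line of equilibria. Together with its multiplier $\hat\Lambda\in D(A)$, it is determined by
\begin{equation}\label{static}
A\hat x+B\hat u=0,\qquad A\hat\Lambda+\hat x-\bar x=0,\qquad\hat u=\bar u+B^*\hat\Lambda.
\end{equation}
In particular, $\hat x=(\hat u\,\Omega^{-1}b,0)$, which belongs to $V_{0,1}$ under $(S_0)$. For both dynamic problems, the costate and the optimal control satisfy
\begin{equation}\label{pmp}
\dot\Lambda=A\Lambda+x-\bar x,\qquad u=\bar u+B^*\Lambda.
\end{equation}
In Problem~\ref{pb_free}, $\Lambda(T)=0$, so $\Lambda\in C([0,T];H)$ and $u$ is continuous. In Problem~\ref{pb_fixed}, $\Lambda(T)\in V_{0,-1}$ is the multiplier of the terminal constraint, which exists and is unique because $L_T$ is onto. There, the term $B^*e^{(t-T)A}\Lambda(T)$ means $L_T^*\Lambda(T)\in L^2(0,T)$.

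To state the results, we group the modes by the size of their input coefficients. For $\varepsilon>0$, let
\[
E_\varepsilon=\{k\in\Zs\mid\varepsilon/2<|b_k|\leq\varepsilon\},
\]
which is a finite set. Define $\cN_0(\varepsilon)=(\#E_\varepsilon)^{1/2}$ and, for a given weight $w$,
\begin{equation}\label{Nm}
\cN_m(\varepsilon)=\max_{k\in E_\varepsilon}w_k|b_k|^{1-m}+\Bigl\|\bigl(w_j|b_j|h_{jk}^m\bigr)_{j\in\Zs,\,k\in E_\varepsilon}\Bigr\|,\qquad m=1,2.
\end{equation}
The last norm is the operator norm from $\ell^2(E_\varepsilon)$ to $\ell^2(\Zs)$, and it may be infinite. If $E_\varepsilon$ is empty, then $\cN_m(\varepsilon)=0$. Finally, set
\[
\cR_\beta(t,T)=\frac1{(t+1)^\beta}+\frac1{(T-t+1)^\beta},\qquad M_s=\|x^0-\hat x\|_{V_{0,s}}+\|\hat\Lambda\|_{V_{0,s-1}}.
\]

Our main result is the following characterization.

\begin{theorem}\label{thm_free}
Assume~\eqref{A1} and $(S_0)$. Fix $s\in[0,1]$, $\beta>0$, and a weight $w$. For the solution of Problem~\ref{pb_free}, consider the estimates
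\begin{align}
|u(t)-\hat u|&\leq CM_s\,\cR_\beta(t,T),\label{T0}\tag{$P_0$}\\
\|x(t)-\hat x\|_w&\leq CM_s\,\cR_\beta(t,T),\label{T1}\tag{$P_1$}\\
\|\Lambda(t)-\hat\Lambda\|_w&\leq CM_s\,\cR_\beta(t,T).\label{T2}\tag{$P_2$}
\end{align}
For each $m\in\{0,1,2\}$, estimate $(P_m)$ holds with a constant $C$ independent of $T>0$, $t\in[0,T]$, $x^0\in V_{0,s}$, $\bar x$, and $\bar u$ if and only if
\begin{equation}\label{criterion}
\cN_m(\varepsilon)=O(\varepsilon^{\beta-s})\quad\text{as }\varepsilon\to0.
\end{equation}
The same equivalences hold if $\hat\Lambda$ is measured in $H$ in the definition of $M_s$.
\end{theorem}

The first term in~\eqref{Nm} shows that the strongest norms compatible with the exponent $\beta$ are those in
\begin{equation}\label{natural}
\|x(t)-\hat x\|_{V_{0,s-\beta}}+\|\Lambda(t)-\hat\Lambda\|_{V_{0,s-\beta-1}}\leq CM_s\,\cR_\beta(t,T).
\end{equation}
The second term leads to the following explicit conditions.

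\begin{corollary}\label{cor}
Assume~\eqref{A1} and $(S_0)$, let $s\in[0,1]$ and $\beta>0$, and consider Problem~\ref{pb_free}.
\begin{enumerate}
\item[i)] Estimate~\eqref{natural} holds if $\beta\leq s$. If~\eqref{S} holds for some $\rho>0$, then \eqref{natural} holds for all $\beta\leq s+\rho$.
\item[ii)] Estimate~\eqref{T1} holds for at least one weight if and only if
\begin{equation}\label{ceiling}
\sum_{k\in E_\varepsilon}\omega_k^{-2}=O\bigl(\varepsilon^{2(\beta-s)}\bigr)\quad\text{as }\varepsilon\to0.
\end{equation}
In that case, it holds in the norm of $V_{-1,0}$.
\item[iii)] Suppose that $|b_j/b_k|$ is bounded over all $j,k\in\mathbb N$ with $\omega_j\geq\omega_k/2$. Then~\eqref{natural} is equivalent to~\eqref{ceiling}. This applies if $\omega_k\asymp k^\varkappa$ and $|b_k|\asymp\omega_k^{-\alpha}$, and~\eqref{ceiling} then means that
\begin{equation}\label{power}
\beta\leq s+\frac1\alpha\Bigl(1-\frac1{2\varkappa}\Bigr).
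\end{equation}
\end{enumerate}
\end{corollary}

\begin{remark}
The main theorems of~\cite{ZT1} and~\cite{ZT2} follow from part~i), with $\beta=\rho-1$ and with $s=1$ and $s=0$, respectively. The unconditional range $\beta\leq s$ cannot be enlarged. For $\omega_k=k^2$ and $b_k=2^{-k}$, the sum in~\eqref{ceiling} is comparable to $|\log\varepsilon|^{-4}$, so~\eqref{T1} fails for every $\beta>s$ and every weight. In particular, this system has no uniform polynomial estimate of the state for data in $H$.
\end{remark}

Prescribing the terminal state does not change the criterion for the state.

\begin{theorem}\label{thm_fixed}
Assume~\eqref{A1} and~\eqref{A2}. Fix $T_1>T_0$, $\beta>0$, and a weight $w$. Consider Problem~\ref{pb_fixed} for $T\geq T_1$, and replace $M_s$ in~\eqref{T1} and~\eqref{T2} by
\[
M=\|x^0-\hat x\|_{V_{0,1}}+\|x^1-\hat x\|_{V_{0,1}}.
\]
With constants independent of $T$, $t$, and the data, the following statements are true.
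\begin{enumerate}
\item[i)] Estimate~\eqref{T1} holds if and only if $\cN_1(\varepsilon)=O(\varepsilon^{\beta-1})$.
\item[ii)] Estimate~\eqref{T2} holds if and only if $\cN_2(\varepsilon)=O(\varepsilon^{\max\{\beta,1\}-1})$.
\item[iii)] With $I_t=[t,t+1]\cap[0,T]$, one always has
\[
\|x(t)-\hat x\|_H+\|\Lambda(t)-\hat\Lambda\|_{V_{0,-1}}+\|u-\hat u\|_{L^2(I_t)}\leq CM\,\cR_1(t,T).
\]
\end{enumerate}
\end{theorem}

The last result concerns the energy norm for more regular initial states. Its second part shows that further regularity does not help.

\begin{theorem}\label{thm_regular}
Assume~\eqref{A1} and~\eqref{A2}, and set
\[
\Theta(t)=\Bigl(\sum_{k\geq1}\frac{b_k^2}{\omega_k^2}\,e^{-|b_k|t}\Bigr)^{1/2}.
\]
There is a constant $C$ such that, for all $T>0$, $x^0\in V_{1,1}$, $\bar x$, and $\bar u$, the optimal state $x_T$ of Problem~\ref{pb_free} satisfies on $[0,T]$
\begin{equation}\label{regular_upper}
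\|x_T(t)-\hat x\|_H\leq C\bigl(\|x^0\|_{V_{1,1}}+\|\bar x\|_H+|\bar u|\bigr)\bigl(\Theta(t)+\Theta(T-t)\bigr).
\end{equation}
If $x^0=0$ and the targets are such that $\hat u\neq0$, then there are $c,t_0>0$ for which
\begin{equation}\label{regular_lower}
\liminf_{T\to\infty}\|x_T(t)-\hat x\|_H\geq c\,\Theta(2t)\quad\text{for all }t\geq t_0.
\end{equation}
\end{theorem}

\section{Proof of Theorem~\ref{thm_free}}\label{sec_free}
Throughout this section, we assume only~\eqref{A1} and $(S_0)$. Constants do not depend on $T$, $t$, or the data. The symbols $\|\cdot\|$ and $\langle f,g\rangle=\sum_jf_j\overline{g_j}$ refer to the complex space $\ell^2=\ell^2(\Zs)$, and products of sequences are taken termwise.

Write $x-\hat x=(\delta\xi,\delta\eta)$ and $\Lambda-\hat\Lambda=(\delta\lambda,\delta\mu)$. For $k\in\mathbb N$, put
\[
z_{\pm k}=\frac{\delta\eta_k\pm i\,\delta\xi_k}{\sqrt2}\operatorname{sgn}b_k,\qquad p_{\pm k}=\frac{\delta\mu_k\pm i\,\delta\lambda_k}{\sqrt2}\operatorname{sgn}b_k,\qquad a_{\pm k}=\frac{|b_k|}{\sqrt2}.
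\]
This change of variables preserves all the complexified weighted norms. By \eqref{static} and~\eqref{pmp}, the pair $\theta=(z,p)$ solves the variational system
\begin{equation}\label{var}
\dot z_j=i\omega_jz_j+a_jv,\qquad\dot p_j=i\omega_jp_j+z_j,\qquad v=v(\theta):=\sum_{k\in\Zs}a_kp_k,
\end{equation}
and $v=u-\hat u$. We write~\eqref{var} as $\dot\theta=\cA\theta$ in $X=\ell^2\times\ell^2$. Being a bounded perturbation of a skew-adjoint operator, $\cA$ generates a strongly continuous group. By a \emph{solution} we mean an orbit of this group.

Any two solutions satisfy
\begin{equation}\label{energy}
\frac d{dt}\langle z,p'\rangle=\frac d{dt}\langle p,z'\rangle=\langle z,z'\rangle+v\overline{v'}.
\end{equation}
This is a direct computation for data in $D(\cA)$, and it extends by density. Hence the form $[\theta,\theta']=\langle z,p'\rangle-\langle p,z'\rangle$ is conserved.

For $s\in[0,1]$, let $X_s$ be the Hilbert space with norm
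\[
\|\theta\|_s^2=\|a^{-s}z\|^2+\|a^{1-s}p\|^2.
\]
The inclusions $X_1\subset X_s\subset X_0$ and $X_1\subset X\subset X_0$ are continuous and dense, and
\begin{equation}\label{pairing}
|[\theta,\theta']|\leq\|\theta\|_s\|\theta'\|_{1-s}.
\end{equation}
For Problem~\ref{pb_free}, we have $M_s\asymp\|(z(0),p(T))\|_s$.

\subsection{Analysis of the high-frequency spectrum}
Set
\[
g_{jk}=(a_j+a_k)|h_{jk}|,\qquad\delta_k=\Bigl(\sum_jg_{jk}^2\Bigr)^{1/2}.
\]
Since $|\omega_j-\omega_k|\geq\bigl||\omega_j|-|\omega_k|\bigr|$ and $g_{-k,k}\leq a_k/\omega_1$, condition $(S_0)$ gives
\begin{equation}\label{HS}
\sum_k\delta_k^2=\sum_{j,k}g_{jk}^2<\infty.
\end{equation}
Let $\mathbf 1_k$ be the $k$th unit sequence, and let $e_k^\pm=(\pm\mathbf 1_k,\mathbf 1_k/a_k)$. The vectors $a_k^se_k^\pm$ have norm $\sqrt2$ and form an orthogonal basis of $X_s$.

\begin{lemma}\label{lem_spectrum}
If $\delta_k\leq1/4$, there is a number $\nu_k$ with $|\nu_k-a_k|\leq4\delta_k^2a_k$ such that
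\[
\sigma_k^+=i\omega_k+\nu_k,\qquad\sigma_k^-=i\omega_k-\overline{\nu_k}
\]
are eigenvalues of $\cA$, with eigenvectors
\begin{equation}\label{eigvec}
\theta_k^\pm=\Bigl(\frac{a_j}{\sigma_k^\pm-i\omega_j},\ \frac{a_j}{(\sigma_k^\pm-i\omega_j)^2}\Bigr)_{j\in\Zs},\qquad v(\theta_k^\pm)=1.
\end{equation}
These eigenvalues are pairwise distinct. Moreover, for $r_k=\Re\nu_k$ and $s\in[0,1]$,
\begin{equation}\label{close}
|b_k|/2\leq r_k\leq|b_k|,\qquad a_k^s\|\theta_k^\pm-e_k^\pm\|_s\leq C\delta_k.
\end{equation}
\end{lemma}

\begin{proof}
By substitution, the vector in~\eqref{eigvec}, written for a number $\sigma$, is an eigenvector whenever
\[
G(\sigma):=\sum_j\frac{a_j^2}{(\sigma-i\omega_j)^2}=1.
\]
For $|\nu|\leq2a_k$ and $j\neq k$, we have
\begin{equation}\label{kernel}
\frac1{i\omega_k+\nu-i\omega_j}=\frac{ih_{jk}}{1+i\nu h_{jk}},\qquad|\nu h_{jk}|\leq2g_{jk}\leq\frac12.
\end{equation}
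Thus $G(i\omega_k+\nu)=a_k^2/\nu^2+G_k(\nu)$, where $G_k$ is continuous and $|G_k|\leq4\delta_k^2\leq1/4$. Since $|(1-\zeta)^{-1/2}-1|\leq|\zeta|$ for $|\zeta|\leq1/4$, the map $\nu\mapsto a_k(1-G_k(\nu))^{-1/2}$ sends the disk $|\nu-a_k|\leq4\delta_k^2a_k$ into itself. Brouwer's theorem provides a fixed point $\nu_k$, and then $G(\sigma_k^+)=1$. The identity $G(-\bar\sigma)=\overline{G(\sigma)}$ gives $G(\sigma_k^-)=1$.

The bounds on $r_k$ follow from $|\nu_k-a_k|\leq a_k/4$. The eigenvalues are distinct because $r_k>0$ and $|\Im\sigma_k^\pm-\omega_k|\leq a_k/4\leq|\omega_j-\omega_k|/16$ for all $j\neq k$.

Finally, consider the coordinates of $a_k^s(\theta_k^\pm-e_k^\pm)$, multiplied by the weights of $X_s$. Those with index $k$ are $O(\delta_k^2)$. By~\eqref{kernel}, those with index $j\neq k$ are bounded by $2a_k^sa_j^{1-s}|h_{jk}|\leq2g_{jk}$ and by $4a_k^sa_j^{2-s}h_{jk}^2\leq4g_{jk}^2$. This proves~\eqref{close}.
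\end{proof}

\subsection{Construction of a Riesz basis in the spaces $X_s$}
We have $[e_k^\pm,e_k^\pm]=0$ and $a_k[e_k^\pm,e_k^\mp]=\pm2$. By~\eqref{pairing} and~\eqref{close},
\begin{equation}\label{normalization}
a_k[\theta_k^\pm,\theta_k^\mp]=\pm2+O(\delta_k).
\end{equation}
Fix $N$ so large that, for all $k\in J=\{k\in\Zs\mid|k|>N\}$, we have $\delta_k\leq1/4$ and the numbers~\eqref{normalization} have modulus at least $1$. Define
\[
c_k^\pm(\theta)=\frac{[\theta,\theta_k^\mp]}{[\theta_k^\pm,\theta_k^\mp]},\qquad k\in J,\quad\theta\in X_0.
\]

\begin{proposition}\label{prop_basis}
There is a finite-dimensional subspace $Z\subset X_1\cap D(\cA)$, invariant under $\cA$, on which $\cA$ has no imaginary eigenvalue, with the following property. For each $s\in[0,1]$, every $\theta\in X_s$ has an expansion
\begin{equation}\label{expansion}
\theta=\sum_{k\in J}\bigl(c_k^+\theta_k^++c_k^-\theta_k^-\bigr)+\psi,\qquad c_k^\pm=c_k^\pm(\theta),\quad\psi\in Z,
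\end{equation}
which converges unconditionally in $X_s$, and
\begin{equation}\label{riesz}
\|\theta\|_s\asymp\|a^{-s}c^+\|+\|a^{-s}c^-\|+\|\psi\|_1.
\end{equation}
Along any solution, $c_k^\pm(t)=e^{\sigma_k^\pm t}c_k^\pm(0)$ and $\psi(t)=e^{t\cA}\psi(0)$.
\end{proposition}

\begin{proof}
By~\eqref{close}, the vector $a_k^s\theta_k^\pm$ differs from $a_k^se_k^\pm$ by $O(\delta_k)$ in $X_s$. By~\eqref{pairing}, \eqref{normalization}, and~\eqref{close} with $1-s$ in place of $s$, the functional $a_k^{-s}c_k^\pm$ differs by $O(\delta_k)$ in the dual norm from the coordinate functional of $a_k^se_k^\pm$. In view of~\eqref{HS}, the analysis and synthesis operators are therefore Hilbert--Schmidt perturbations of those of the orthogonal family $\{a_k^se_k^\pm\}_{k\in J}$, whose closed span has finite codimension. Consequently,
\[
P\theta=\sum_{k\in J,\,\pm}c_k^\pm(\theta)\theta_k^\pm
\]
defines a bounded operator on $X_s$, and $I-P$ is compact.

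Since the form $[\cdot,\cdot]$ is conserved, it vanishes on two eigenvectors with eigenvalues $\sigma,\sigma'$ unless $\sigma+\overline{\sigma'}=0$. The functionals $c_k^\pm$ are thus biorthogonal to the vectors $\theta_k^\pm$, and $P^2=P$. A compact projection has finite rank, so $Z=(I-P)X_0$ is finite-dimensional. Its subspace $(I-P)X_1$ is dense, hence equal to $Z$, and so $Z\subset X_1$. This proves~\eqref{expansion} and~\eqref{riesz}.

Conservation of the form also gives $c_k^\pm(e^{t\cA}\theta)=e^{\sigma_k^\pm t}c_k^\pm(\theta)$ for $\theta\in X$. The space $Z$ is the common kernel of these functionals in $X$, so it is invariant under the group. Being finite-dimensional, it lies in $D(\cA)$. Applying $e^{t\cA}$ to~\eqref{expansion} shows that $I-P$ commutes with the group on $X_1$, and therefore on $X$ by density.

Suppose that $\cA\theta=i\tau\theta$ with $\tau\in\mathbb R$. Then $\langle z,p\rangle$ is constant along the orbit, and~\eqref{energy} forces $z=0$ and $v=0$. Hence $(\omega_j-\tau)p_j=0$ for all $j$, so at most one $p_j$ is nonzero. Now $v=0$ gives $p=0$.
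\end{proof}

In particular, $Z$ splits into stable and unstable subspaces $Z^-$ and $Z^+$. From now on, we write $d=\min\{t,T-t\}$, so that $\cR_\beta(t,T)\asymp(1+d)^{-\beta}$. There is a $\kappa>0$ such that, along every solution and for $t\in[0,T]$,
\begin{equation}\label{dichotomy}
\begin{aligned}
|c_k^+(t)|+|c_k^-(t)|&\leq e^{-|b_k|d/2}\bigl(|c_k^+(T)|+|c_k^-(0)|\bigr),\\
\|\psi(t)\|_1&\leq Ce^{-\kappa d}\bigl(\|\psi(0)\|_1+\|\psi(T)\|_1\bigr).
\end{aligned}
\end{equation}
Let $X^\pm$ be the closed span in $X_1$ of $Z^\pm$ and the vectors $\theta_k^\pm$, $k\in J$. Then $X_1=X^-\oplus X^+$. The operators $e^{\mp t\cA}$, $t\geq0$, are uniformly bounded on $X^\pm$ and tend strongly to zero there as $t\to\infty$.

\subsection{A uniform shooting estimate}
For any $T>0$ and $(z^0,p^T)\in X$, there is exactly one solution with $z(0)=z^0$ and $p(T)=p^T$. It is obtained by minimizing the strictly convex functional
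\begin{equation}\label{functional}
v\mapsto\int_0^T\bigl(\|z\|^2+|v|^2\bigr)dt-2\Re\langle z(T),p^T\rangle,
\end{equation}
where $z$ solves the first equation of~\eqref{var} with $z(0)=z^0$. Uniqueness follows from~\eqref{energy}, since zero data give $z\equiv0$ and then $p\equiv0$.

We also need uniqueness on a half-line:
\begin{equation}\label{halfline}
\text{if }(z,p)\in X^-\cup X^+\text{ and }\langle z,p\rangle=0,\text{ then }(z,p)=0.
\end{equation}
To see this, integrate~\eqref{energy} over the half-line on which the orbit tends to zero. We find that $z$ vanishes there, so $\|p\|$ is constant and hence zero.

\begin{proposition}\label{prop_shoot}
For $s\in[0,1]$, every solution with $a^{-s}z(0)\in\ell^2$ satisfies
\begin{equation}\label{shoot}
\|\theta(0)\|_s+\|\theta(T)\|_s\leq C\|(z(0),p(T))\|_s\quad\text{for all }T>0.
\end{equation}
\end{proposition}

\begin{proof}
\emph{The case $s=1$.} Here $\theta(0)\in X_1$, so $\theta(t)=e^{t\cA}f^-+e^{(t-T)\cA}f^+$ with $f^\pm\in X^\pm$. If~\eqref{shoot} fails, there are solutions $\theta_n$ and horizons $T_n$ with
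\[
\|f_n^-\|_1+\|f_n^+\|_1=1,\qquad\|(z_n(0),p_n(T_n))\|_1\to0.
\]
Passing to a subsequence, we may assume that $f_n^\pm\rightharpoonup f^\pm$ in $X_1$ and $T_n\to T\in[0,\infty]$. The coordinates in~\eqref{expansion} show that $e^{\mp T_n\cA}f_n^\pm$ converges weakly to $e^{\mp T\cA}f^\pm$ if $T<\infty$, and to zero if $T=\infty$.

If $T<\infty$, the limiting solution has $z(0)=0$ and $p(T)=0$, so it vanishes and $f^\pm=0$. If $T=\infty$, the $z$-component of $f^-$ and the $p$-component of $f^+$ vanish, and~\eqref{halfline} again gives $f^\pm=0$. Thus $\theta_n(0)$ and $\theta_n(T_n)$ tend weakly to zero, and the components of $f_n^\pm$ in $Z$ tend to zero.

Suppressing the index $n$, put
\begin{equation}\label{chi}
\chi_k=c_k^-(0)/a_k,\qquad\upsilon_k=c_k^+(T)/a_k,\qquad q_k=e^{\sigma_k^-T}.
\end{equation}
Note that $e^{-\sigma_k^+T}=\bar q_k$. The operator $\theta\mapsto\theta-\sum_{k\in J,\pm}c_k^\pm(\theta)e_k^\pm$ is compact on $X_1$ by~\eqref{HS}, \eqref{close}, and Proposition~\ref{prop_basis}. Therefore, in $\ell^2(J)$,
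\[
\bar q\upsilon-\chi=z(0)/a+o(1)\to0,\qquad\upsilon+q\chi=p(T)+o(1)\to0.
\]
The identity
\begin{equation}\label{unitary}
|\bar q_k\upsilon_k-\chi_k|^2+|\upsilon_k+q_k\chi_k|^2=(1+|q_k|^2)\bigl(|\chi_k|^2+|\upsilon_k|^2\bigr)
\end{equation}
gives $\chi,\upsilon\to0$. By~\eqref{riesz}, $f_n^\pm\to0$ in norm, a contradiction.

\smallskip\noindent\emph{The case $s=0$.} Let $\theta'$ be the solution with arbitrary data $(z'(0),p'(T))\in X_1$. Conservation of $[\theta,\theta']$ reads
\[
\langle z(T),p'(T)\rangle+\langle p(0),z'(0)\rangle=\langle z(0),p'(0)\rangle+\langle p(T),z'(T)\rangle.
\]
By the first case, the modulus of the right-hand side is at most
\[
C\|(z(0),p(T))\|_0\,\|(z'(0),p'(T))\|_1.
\]
Taking the supremum over the data of $\theta'$ gives $\|(z(T),p(0))\|_0\leq C\|(z(0),p(T))\|_0$.

\smallskip\noindent\emph{The case $0<s<1$.} The linear map $(z(0),p(T))\mapsto(z(T),p(0))$ is bounded on $X_1$ and extends boundedly from $X$ to $X_0$, uniformly in $T$. The weights of $X_s$ are geometric means of those of $X_0$ and $X_1$. The Stein--Weiss interpolation theorem~\cite[Theorem~5.4.1]{BL} therefore gives a uniform bound on $X_s$.
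\end{proof}

\subsection{End of the proof of Theorem~\ref{thm_free}}\label{sec_end}
The left-hand sides of~\eqref{T0}--\eqref{T2} are the seminorms
\[
\cQ_0(\theta)=|v(\theta)|,\qquad\cQ_1(\theta)=\|wz\|,\qquad\cQ_2(\theta)=\|wp\|.
\]
We do not need the eigenvectors to form a Riesz basis for the weight $w$. It suffices to compute the size of each seminorm on one group of modes at a time.

\begin{lemma}\label{lem_shell}
If $\varepsilon$ is so small that $E_\varepsilon\subset J$, then, for $m=0,1,2$ and either sign,
\begin{equation}\label{shell}
\sup_{\|c\|\leq1}\cQ_m\Bigl(\sum_{k\in E_\varepsilon}c_k\theta_k^\pm\Bigr)\asymp\cN_m(\varepsilon),
\end{equation}
with constants independent of $\varepsilon$ and $w$.
\end{lemma}

\begin{proof}
For $m=0$, equality holds because $v(\theta_k^\pm)=1$. For $m=1,2$, the left-hand side is the norm of the matrix
\[
F=\bigl(w_ja_j(\sigma_k^\pm-i\omega_j)^{-m}\bigr)_{j\in\Zs,\,k\in E_\varepsilon}.
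\]
Let $F'$ be obtained from $F$ by setting the entries with $j=k$ to zero. Each entry of a matrix is bounded by its operator norm, so $\|F\|\asymp\max_k|F_{kk}|+\|F'\|$. Moreover, $|F_{kk}|\asymp w_k|b_k|^{1-m}$.

Let $K$ be the matrix in~\eqref{Nm}, multiplied by $i^m/\sqrt2$. By~\eqref{kernel},
\[
|F'_{jk}-K_{jk}|\leq Cg_{jk}\min\{|F'_{jk}|,|K_{jk}|\}\leq Cg_{jk}\min\{\|F'\|,\|K\|\}.
\]
By~\eqref{HS}, the Hilbert--Schmidt norm of $F'-K$ is at most $C\min\{\|F'\|,\|K\|\}$. Thus $\|F'\|\asymp\|K\|$, and in particular these norms are finite simultaneously.
\end{proof}

\noindent\emph{Sufficiency.} Assume~\eqref{criterion}. Choose a small $\varepsilon_0$ such that this bound and Lemma~\ref{lem_shell} apply for all $\varepsilon\leq\varepsilon_0$, and put $\varepsilon_n=2^{-n}\varepsilon_0$.

The seminorm $\cQ_m$ is continuous on $X_s$. For $m=1,2$, this is because \eqref{criterion} with $\varepsilon=|b_k|$ gives $w_k\leq C|b_k|^{\beta-s+m-1}$. For $m=0$, it is because $\sum_k|b_k|^{2s}\leq C+C\sum_n\varepsilon_n^{2\beta}<\infty$.

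We may therefore apply $\cQ_m$ to~\eqref{expansion} group by group. By~\eqref{riesz}, \eqref{dichotomy}, and~\eqref{shoot},
\[
\|c^\pm(t)\|_{\ell^2(E_{\varepsilon_n})}\leq CM_s\,\varepsilon_n^se^{-\varepsilon_nd/4}.
\]
The term $\psi(t)$ and the finitely many terms with $|b_k|>\varepsilon_0$ contribute at most $CM_se^{-\kappa'd}$ for some $\kappa'>0$. Lemma~\ref{lem_shell} now yields
\[
\cQ_m(\theta(t))\leq CM_s\Bigl(e^{-\kappa'd}+\sum_{n\geq0}\varepsilon_n^\beta e^{-\varepsilon_nd/4}\Bigr).
\]
Splitting the sum at $\varepsilon_n=1/(1+d)$ shows that
\begin{equation}\label{dyadic}
\sum_{n\geq0}\varepsilon_n^\gamma e^{-\varepsilon_nd/4}\leq C_\gamma(1+d)^{-\gamma}\quad\text{for every }\gamma>0.
\end{equation}
This proves $(P_m)$. The version with $\|\hat\Lambda\|_H$ follows, since $H$ embeds continuously in $V_{0,s-1}$.

\medskip\noindent\emph{Necessity.} Assume $(P_m)$ in the weaker version, with $\|\hat\Lambda\|_H$. Every real solution $(\delta x,\delta\Lambda)$ of the variational system with $\delta x(0)\in V_{0,s}$ and $\delta\Lambda(T)\in D(A)$ comes from Problem~\ref{pb_free}. Indeed, take
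\[
x^0=\delta x(0),\qquad\bar x=-A\,\delta\Lambda(T),\qquad\bar u=B^*\delta\Lambda(T).
\]
Then~\eqref{static} holds with $\hat x=0$, $\hat u=0$, and $\hat\Lambda=-\delta\Lambda(T)$, and $\Lambda=\hat\Lambda+\delta\Lambda$ satisfies~\eqref{pmp} with $\Lambda(T)=0$. By taking real and imaginary parts in the original coordinates, we see that $(P_m)$ extends to complex solutions with the same regularity.

For small $\varepsilon$ and $c\in\ell^2(E_\varepsilon)$, we apply it to
\begin{equation}\label{test}
\theta(t)=\sum_{k\in E_\varepsilon}c_k\,e^{\sigma_k^-(t-1/\varepsilon)}\theta_k^-.
\end{equation}
Since $r_k\leq\varepsilon$ on $E_\varepsilon$, we have $\|\theta(0)\|_s\leq C\varepsilon^{-s}\|c\|$. Also, $\|\theta(T)\|_1\to0$ as $T\to\infty$. Taking $t=1/\varepsilon$ and letting $T\to\infty$, we obtain
\[
\cQ_m\Bigl(\sum_{k\in E_\varepsilon}c_k\theta_k^-\Bigr)\leq C\varepsilon^{\beta-s}\|c\|.
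\]
By Lemma~\ref{lem_shell}, this is~\eqref{criterion}. \hfill$\square$

\subsection{Proof of Corollary~\ref{cor}}
Put $\gamma=\beta-s>-1$. Estimate~\eqref{natural} corresponds to the weights $w_k=|b_k|^{\gamma+m-1}$ for $m=1,2$. For these weights, the first term in~\eqref{Nm} is $O(\varepsilon^\gamma)$. Since $|b_jh_{jk}|$ is bounded, the matrix entries in~\eqref{Nm} are at most $C|b_j|^{\gamma+1}|h_{jk}|$ in modulus. Hence~\eqref{natural} holds as soon as
\begin{equation}\label{HSgoal}
\sum_{k\in E_\varepsilon}\sum_{j\in\Zs}|b_j|^{2\gamma+2}h_{jk}^2=O(\varepsilon^{2\gamma}).
\end{equation}

i) Let~\eqref{S} hold with $\rho\geq0$, and let $\gamma\leq\rho$. Since $y^\gamma\leq y^{-1}+y^\rho$ for $y>0$,
\[
|b_j|^{\gamma+1}\leq|b_k|^\gamma\bigl(|b_k|+|b_j|^{1+\rho}|b_k|^{-\rho}\bigr).
\]
Condition~\eqref{S} extends to signed indices as in~\eqref{HS}, and~\eqref{HSgoal} follows.

ii) For small $\varepsilon$ and $k\in E_\varepsilon$, we have $|h_{1k}|\geq1/(2|\omega_k|)$. The row $j=1$ in~\eqref{Nm} therefore gives, for every weight,
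\[
\cN_1(\varepsilon)\geq\frac{w_1|b_1|}2\Bigl(\sum_{k\in E_\varepsilon}\omega_k^{-2}\Bigr)^{1/2}.
\]
Conversely, let $w_j=1/|\omega_j|$. The inequality $|\omega_k|\leq|\omega_j|+|\omega_j-\omega_k|$ gives
\[
w_j|b_jh_{jk}|\leq\frac1{|\omega_k|}\Bigl(|b_jh_{jk}|+\frac{|b_j|}{|\omega_j|}\Bigr).
\]
The expression in parentheses has bounded $\ell^2$-norm in $j$, uniformly in $k$. Thus $\cN_1(\varepsilon)^2\leq C\sum_{k\in E_\varepsilon}\omega_k^{-2}$.

iii) By parts i) and ii), it suffices to derive~\eqref{HSgoal} from~\eqref{ceiling} when $\gamma>0$. The terms with $|\omega_j|<|\omega_k|/2$ contribute at most $4\sum_j|b_j|^{2\gamma+2}\sum_{k\in E_\varepsilon}\omega_k^{-2}$. In the other terms $|b_j|\leq C\varepsilon$, so they contribute at most $C\varepsilon^{2\gamma}\sum_{j,k}g_{jk}^2$. This proves the equivalence.

For the stated power laws, $\varkappa>1/2$ and $\alpha>0$ by $(S_0)$ and~\eqref{A1}, and
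\[
\sum_{|b_k|\leq\varepsilon}\omega_k^{-2}\asymp\varepsilon^{(2\varkappa-1)/(\alpha\varkappa)}.
\]
For $\gamma>0$, dyadic summation shows that~\eqref{ceiling} is equivalent to this sum being $O(\varepsilon^{2\gamma})$. For $\gamma\leq0$, condition~\eqref{ceiling} always holds. We obtain~\eqref{power}. \hfill$\square$

\section{Proofs of Theorems~\ref{thm_fixed} and~\ref{thm_regular}}\label{sec_gap}
We now assume~\eqref{A2}. For $\theta\in X_0$ with the expansion~\eqref{expansion}, define
\[
y_k=\frac{c_k^+}{\nu_k}-\frac{c_k^-}{\overline{\nu_k}}\quad(k\in J),\qquad y_k=0\quad(k\notin J).
\]
Writing $\psi=(\psi^z,\psi^p)$, we obtain from~\eqref{eigvec} that
\[
\frac{z_j}{a_j}-y_j=\sum_{k\in J\setminus\{j\},\,\pm}\frac{c_k^\pm}{\sigma_k^\pm-i\omega_j}+\frac{\psi_j^z}{a_j}.
\]
By~\eqref{kernel} and the gap, the kernel in this sum is $ih_{jk}+O(g_{jk})$. It is bounded on $\ell^2$ by~\cite{MV} and~\eqref{HS}. Hence
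\begin{equation}\label{gain}
\|z/a-y\|\leq C\|\theta\|_0\quad\text{for all }\theta\in X_0.
\end{equation}

\subsection{Fixed terminal state}
We first reduce the upper bounds of Theorem~\ref{thm_fixed} to solutions with $\theta(0)\in X_1$. The optimal deviation $v$ minimizes~\eqref{functional} with $p^T=p(T)$, where we only know that $ap^T\in\ell^2$. Since $L_T$ is bounded into $V_{0,1}$, the minimizer depends continuously on $ap^T\in\ell^2$. Truncating $p^T$ thus gives solutions with $\theta_n(0)\in X_1$ and $v_n\to v$ in $L^2(0,T)$. By~\eqref{ingham} and~\eqref{var}, $z_n(t)/a\to z(t)/a$ and $ap_n(t)\to ap(t)$ in $\ell^2$ for each $t$. The estimates then pass to the limit by Fatou's lemma.

\begin{lemma}\label{lem_fixed}
Let $T\geq T_1$, let $\theta$ be a solution with $\theta(0)\in X_1$, and put $M=(\|z(0)/a\|+\|z(T)/a\|)/\sqrt2$. There is a sequence $Y$ with $\|Y\|\leq CM$ such that, for $t\in[0,T]$ and $k\in J$,
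\begin{equation}\label{fixed_coeff}
|c_k^\pm(t)|\leq C\Bigl(|b_k|+\frac1T\Bigr)e^{-|b_k|d/2}\,Y_k.
\end{equation}
Moreover, $\|\psi(t)\|_1\leq CMe^{-\kappa d}$ and $\|z(t)/a\|\leq CM$.
\end{lemma}

\begin{proof}
We start by combining the energy identity with observability, as in~\cite{PZ}. Let $\mathcal E=\int_0^T(\|z\|^2+|v|^2)\,dt$. By~\eqref{energy}, $\mathcal E\leq CM\sup_{[0,T]}\|\theta\|_0$. Any $t\in[0,T]$ lies in an interval $I\subset[0,T]$ of length $T_1$. For $\tau\in I$, Duhamel's formula gives
\begin{equation}\label{duhamel}
\begin{aligned}
\Bigl|v(\tau)-\sum_ja_jp_j(t)e^{i\omega_j(\tau-t)}\Bigr|&\leq\|a\|\int_I\|z\|,\\
\|z(t)\|&\leq\|z(\tau)\|+\|a\|\int_I|v|.
\end{aligned}
\end{equation}
Taking $L^2(I)$-norms in $\tau$ and using~\eqref{ingham}, we get $\|\theta(t)\|_0^2\leq C\mathcal E$. Therefore $\sup_{[0,T]}\|\theta\|_0\leq CM$.

The bound on $\psi$ now follows from~\eqref{dichotomy}. By~\eqref{gain}, $\|z(t)/a-y(t)\|\leq CM$ on $[0,T]$. In particular, $Y_k=|y_k(0)|+|y_k(T)|$ satisfies $\|Y\|\leq CM$.

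The eigenvalues $\sigma_k^+$ and $\sigma_k^-$ have the same imaginary part. Hence the function $\tilde y_k(t)=e^{-it\Im\sigma_k^+}y_k(t)$ is a combination of $e^{r_kt}$ and $e^{-r_kt}$, and
\[
\tilde y_k(t)=\frac{\sinh r_k(T-t)}{\sinh r_kT}\,\tilde y_k(0)+\frac{\sinh r_kt}{\sinh r_kT}\,\tilde y_k(T).
\]
This gives $|y_k(t)|\leq Y_k$, and so $\|z(t)/a\|\leq CM$. Reading off the coefficients of the two exponentials, we also find
\[
|c_k^+(T)|+|c_k^-(0)|\leq\frac{2|\nu_k|Y_k}{1-e^{-2r_kT}}\leq C\Bigl(|b_k|+\frac1T\Bigr)Y_k,
\]
because $\tau/(1-e^{-\tau})\leq1+\tau$ for $\tau>0$. Together with~\eqref{dichotomy}, this proves~\eqref{fixed_coeff}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_fixed}]
Since $T\geq T_1$, we have $1/T\leq C/(1+d)$. Lemma~\ref{lem_fixed} and~\eqref{riesz} give
\begin{equation}\label{one_over_d}
\|z(t)\|+\|ap(t)\|\leq CM(1+d)^{-1}.
\end{equation}
The first inequality in~\eqref{duhamel}, now with $I=I_t$, and the upper bound in~\eqref{ingham} give the same estimate for $\|v\|_{L^2(I_t)}$. This proves iii).

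\smallskip\noindent\emph{Sufficiency in i) and ii).} Let $\beta>1$. We sum over the groups $E_{\varepsilon_n}$ as in Section~\ref{sec_end}, now using~\eqref{fixed_coeff}:
\[
\cQ_m(\theta(t))\leq CM\Bigl(e^{-\kappa'd}+\sum_{n\geq0}\varepsilon_n^{\beta-1}\Bigl(\varepsilon_n+\frac1T\Bigr)e^{-\varepsilon_nd/4}\Bigr).
\]
By~\eqref{dyadic} with $\gamma=\beta$ and $\gamma=\beta-1$, this is at most $CM(1+d)^{-\beta}$.

Let $\beta\leq1$. The condition in i) implies $w_k\leq Ca_k^{\beta-1}$. H\"older's inequality, Lemma~\ref{lem_fixed}, and~\eqref{one_over_d} then give
\[
\|wz(t)\|\leq C\|z(t)\|^\beta\|z(t)/a\|^{1-\beta}\leq CM(1+d)^{-\beta}.
\]
The condition in ii) implies $w_k\leq Ca_k$, and~\eqref{T2} follows from~\eqref{one_over_d}.

\smallskip\noindent\emph{Necessity in i) and ii).} Every real solution with $\theta(0)\in X_1$ solves Problem~\ref{pb_fixed} with zero targets and its own endpoints. The test solutions~\eqref{test} therefore give $\cN_m(\varepsilon)=O(\varepsilon^{\beta-1})$, as before.

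It remains to show that~\eqref{T2} also forces $\cN_2(\varepsilon)=O(1)$. Take $T=T_1$, $k\in J$, and
\[
\theta(t)=a_k^{-1}\bigl(\nu_ke^{\sigma_k^+t}\theta_k^++\overline{\nu_k}\,e^{\sigma_k^-t}\theta_k^-\bigr).
\]
Both $\|\theta(t)\|_0$ and $\|y(t)\|=2a_k^{-1}\sinh(r_kt)$ are bounded on $[0,T_1]$, uniformly in $k$. By~\eqref{gain}, $M\leq C$. On the other hand, $p_k(0)=2\Re(1/\nu_k)\asymp1/a_k$. Estimate~\eqref{T2} at $t=0$ thus gives $w_k\leq Ca_k$. The first term of $\cN_2$ is then bounded, and the matrix entries in the second are $O(g_{jk}^2)$. We conclude by~\eqref{HS}.
\end{proof}

\subsection{Regular initial states}
\begin{proof}[Proof of Theorem~\ref{thm_regular}]
\emph{Upper bound.} Let $D=\|x^0\|_{V_{1,1}}+\|\bar x\|_H+|\bar u|$. By~\eqref{static} and the projection property, $|\hat u|+\|A\hat\Lambda\|_H\leq CD$. Hence
\[
|z_j(0)|/a_j+|p_j(T)|\leq CD/|\omega_j|\quad\text{for all }j,
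\]
and in particular $M_1\leq CD$. With the notation~\eqref{chi}, put $U_k=|\chi_k|+|\upsilon_k|$. Then $|c_k^\pm(t)|\leq a_kU_k$, and Proposition~\ref{prop_shoot} gives $\|U\|\leq CD$ and $\|\psi(t)\|_1\leq CDe^{-\kappa d}$.

The term $\psi$ obeys the same coordinate bound as the data. Indeed,
\[
i\omega_j\psi_j^z/a_j=(\cA\psi)_j^z/a_j-v(\psi),\qquad i\omega_j\psi_j^p=(\cA\psi)_j^p-\psi_j^z,
\]
and the right-hand sides are $O(D)$ because $\cA$ is bounded on $Z\subset X_1$.

Now expand $z_j(0)/a_j$ and $p_j(T)$ by~\eqref{expansion}, for $j\in J$. The terms with $k=j$ equal $\bar q_j\upsilon_j-\chi_j$ and $\upsilon_j+q_j\chi_j$, respectively, up to errors $O(\delta_j^2U_j)$. The terms with $k\neq j$ are $O(a_kU_k|h_{jk}|)$ by~\eqref{kernel}. Using~\eqref{unitary}, we obtain, for all large $|j|$,
\begin{equation}\label{bootstrap}
U_j\leq\frac{CD}{|\omega_j|}+C\sum_{k\in J}a_kU_k|h_{jk}|.
\end{equation}
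For $L>0$, let $l_j=\min\{|\omega_j|,L\}$, so that $l_j\leq l_k+|\omega_j-\omega_k|$. Multiplying~\eqref{bootstrap} by $l_j$ and using $\sum_ka_kU_k\leq CD$, we get
\[
l_jU_j\leq CD+C\Bigl(\sum_ka_k|h_{jk}|\Bigr)\sup_kl_kU_k.
\]
The rows $(|h_{jk}|)_k$ are bounded in $\ell^2$ and tend to zero termwise as $|j|\to\infty$. The sum in parentheses therefore tends to zero. So the last term is at most $\frac12\sup_kl_kU_k$ outside a finite set of indices that does not depend on $T$, $L$, or the data. On that finite set, $l_jU_j\leq CD$. The supremum is finite, hence at most $CD$. Letting $L\to\infty$ gives
\begin{equation}\label{coeff_regular}
|c_k^-(0)|+|c_k^+(T)|\leq CD\,a_k/|\omega_k|,\qquad k\in J.
\end{equation}
By~\eqref{riesz} with $s=0$ and~\eqref{dichotomy}, $\|z(t)\|\leq CD(\Theta(d)+e^{-\kappa d})$. Since $b_k\to0$, the function $\Theta$ decays more slowly than any exponential, and~\eqref{regular_upper} follows.

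\smallskip\noindent\emph{Lower bound.} Let $x^0=0$, so that $i\omega_jz_j(0)=a_j\hat u$ for all $j$. Denote by $\theta_T$ the deviation for the horizon $T$. The family $\theta_T(0)$ is bounded in $X_1$, and its component in $X^+$ tends weakly to zero as $T\to\infty$. All its weak limit points lie in $X^-$ and have the same $z$-component. By~\eqref{halfline}, there is only one, say
\[
f=(z,p)=\sum_{k\in J}c_k\theta_k^-+\psi,\qquad\psi\in Z^-.
\]
Thus $\theta_T(t)\rightharpoonup e^{t\cA}f$ in $X$ for each $t$. By weak lower semicontinuity, it suffices to bound from below the norm of the $z$-component $z_\infty(t)$ of $e^{t\cA}f$.

By~\eqref{coeff_regular}, the sequence $(\sigma_k^-c_k)$ is in $\ell^2$. Hence
\[
f'=\sum_{k\in J}\sigma_k^-c_k\theta_k^-+\cA\psi
\]
converges in $X_0$. Its coordinates are the right-hand sides of~\eqref{var} at $f$, since $v$ is continuous on $X_1$. In other words,
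\[
f'=(u_0a,\ i\omega p+z),\qquad u_0=\hat u+v(f).
\]
The form $[\cdot,\cdot]$ is conserved, so it vanishes on any two vectors whose orbits both tend to zero. By~\eqref{pairing}, it follows that
\[
0=[f',f]=u_0\overline{v(f)}+\hat u\,v(f)-\|z\|^2.
\]
If $u_0=0$, this would give $\hat u^2+\|z\|^2=0$. Therefore $u_0\neq0$.

Applying~\eqref{gain} to $f'$ shows that $(u_0+\sigma_k^-c_k/\overline{\nu_k})_{k\in J}\in\ell^2$. Consequently,
\[
|c_k|\sim|u_0|\,a_k/|\omega_k|\quad\text{as }|k|\to\infty.
\]
Fix a large $N'$. By~\eqref{close} with $s=0$ and~\eqref{HS}, the $z$-component of any sum $\sum_{|k|>N'}\tilde c_k\theta_k^-$ has norm at least $\|\tilde c\|/2$. The remaining finitely many terms of $e^{t\cA}f$ decay exponentially. Hence, for some $c,\kappa'>0$,
\[
\|z_\infty(t)\|\geq c\Bigl(\sum_{k>N'}\frac{b_k^2}{\omega_k^2}\,e^{-2|b_k|t}\Bigr)^{1/2}-Ce^{-\kappa't}.
\]
The square root differs from $\Theta(2t)$ by an exponentially small amount. This proves~\eqref{regular_lower}.
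\end{proof}

\section{Application to a rotating beam}\label{sec_beam}
The example of~\cite[Section~4]{ZT1} is an Euler--Bernoulli beam of length $l$, clamped to a hub of radius $r_0>0$ whose angular acceleration is the control. Its deflection $W(r,t)$ satisfies
\[
W_{tt}+c^2W_{rrrr}=-(r+r_0)u(t),\qquad0<r<l,
\]
with $W=W_r=0$ at $r=0$ and $W_{rr}=W_{rrr}=0$ at $r=l$. As shown there, the modal coordinates obey~\eqref{sys}, Assumptions~\eqref{A1} and~\eqref{A2} hold, and
\[
\omega_k\asymp k^2,\qquad|b_k|\asymp1/k.
\]
Corollary~\ref{cor} applies with $\varkappa=2$ and $\alpha=1/2$. Thus~\eqref{natural} holds exactly for $\beta\leq s+3/2$, and for larger $\beta$ the state estimate fails for every weight. Taking the first term of~\eqref{Nm} into account, we arrive at the following conclusion.

\medskip\noindent\emph{For the beam with a free terminal state and data in $V_{0,s}$, $0\leq s\leq1$, the state satisfies the turnpike estimate of order $\beta>0$ in $V_{0,-q}$ if and only if
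\[
\beta\leq s+\min\{q,3/2\}.
\]
For endpoints prescribed in $V_{0,1}$ and $T\geq T_1>T_0$, the same is true with $s=1$.}

\medskip In particular, the joint state-costate estimate in $V_{0,-\beta-1}$ has the following ranges of validity.
\begin{center}
\begin{tabular}{lcc}
\hline
Data & Range in~\cite{ZT1,ZT2} & Exact range\\
\hline
$x^0\in H$, free terminal state & $\beta<1/2$ & $\beta\leq3/2$\\
$x^0\in V_{0,1}$, free terminal state & $\beta<1/2$ & $\beta\leq5/2$\\
$x^0,x^1\in V_{0,1}$ prescribed & --- & $\beta\leq5/2$\\
\hline
\end{tabular}
\end{center}

The number of modes with $|b_k|>\varepsilon$ is comparable to $1/\varepsilon$. Hence the control estimate~\eqref{T0} holds if and only if $\beta\leq s-1/2$. The exponent $1/2$ obtained for $s=1$ in~\cite[Corollary~2.1]{ZT2} is therefore optimal.

Finally, comparison with $\sum_kk^{-6}e^{-t/k}$ gives $\Theta(t)\asymp(1+t)^{-5/2}$. By Theorem~\ref{thm_regular}, for $x^0\in V_{1,1}$ and a free terminal state, the turnpike estimate holds in the energy norm with exponent $5/2$. This exponent cannot be improved even for a beam initially at rest, whenever $\hat u\neq0$.

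\section{Conclusion}
Under~\eqref{A1} and $(S_0)$, the polynomial turnpike rates of the free-endpoint problem with data in $V_{0,s}$, $0\leq s\leq1$, are determined by the quantities $\cN_m$, which involve only the open-loop parameters and the weight. Weakening the norm improves the rate of the state up to the ceiling~\eqref{ceiling}, which is already reached in $V_{-1,0}$. Under the gap condition, prescribing both endpoints in $V_{0,1}$ leaves the rates of the state unchanged.

Our method does not cover the following cases:
\begin{itemize}
\item multiple frequencies, or clusters that violate $(S_0)$, for which the eigenvectors of $\cA$ need not concentrate on single oscillators;
\item a fixed terminal state without~\eqref{A2}, where the reachable space may differ from $V_{0,1}$;
\item systems with several inputs, and nonlinear perturbations of~\eqref{sys}.
\end{itemize}

\end{document}
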